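# Width Lower Bounds for the Fine-Grained Expressivity of Graph Neural Networks on Attributed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a message passing neural network (MPNN) must be to separate attributed graphs that are far apart in the DIDM mover's distance. On finite graphs, one hidden channel is known to match the Weisfeiler–Leman test. We show that this fails for graph limits. For every $m$, we construct two graphon-signals that a two-layer MPNN separates, but on which every MPNN of any depth with fewer than $m$ channels in total before its last two layers has identical outputs. The update functions may be arbitrary. As a consequence, the Random MPNN Distance conjecture of Rauchwerger, Jegelka and Levie fails, for every distribution over MPNNs, from order two on. We prove that it holds at order one. We also find the necessary width of each layer. To separate all graphs with $p$-dimensional attributes at distance more than $\varepsilon$ in $L$ rounds, layer $t\le L-2$ needs a tower of $t$ exponentials in $\Theta(\varepsilon^{-p})$ channels. These widths suffice, and the last two layers need one channel each.

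## 1 Introduction

The Weisfeiler–Leman (WL) test describes which finite graphs MPNNs can distinguish (Morris et al., 2019; Xu et al., 2019). The width needed to match the test has fallen steadily. For graphs with $n$ nodes, it went from $O(n)$ (Morris et al., 2019) to polylogarithmic (Aamand et al., 2022), and then to one: a single channel with an analytic non-polynomial activation and random weights suffices (Amir et al., 2023; Bravo et al., 2024).

Fine-grained expressivity asks for separation by a margin that does not deteriorate as the graphs grow. Building on Grebík and Rocha (2022) and Böker et al. (2023), Rauchwerger, Jegelka and Levie (2024), henceforth RJL, defined the DIDM mover's distance on attributed graphs and their limits. They proved that two graphs are close in this distance exactly when their outputs are close under all MPNNs of bounded Lipschitz constant. Their proof uses the Stone–Weierstrass theorem and places no bound on width. In their experiments, however, a single random network of modest width already tracks the distance. This led them to the *Random MPNN Distance conjecture*, which says that one random MPNN detects convergence in the distance with high probability.

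The results for finite graphs suggest that the conjecture is true, and that width one should be enough. In this work we show that neither is the case. Our lower bounds exhibit one pair of inputs on which all narrow networks agree exactly. They therefore hold regardless of activation functions, Lipschitz constants and numerical precision, and they also hold for ensembles. To our knowledge, these are the first width lower bounds of this kind. Earlier work is compared in Appendix A.

**Contributions.**

- We construct, for every $m\ge2$, a pair of graphon-signals whose separation takes exactly $m$ channels. Additional depth does not lower this total (Theorem 1).
- We determine, up to the constant at the top of each tower, the width of every layer that the fine-grained separation theorem of RJL requires (Theorem 2).
- We settle the Random MPNN Distance conjecture, as formalized in Section 5. It is true at order one and false at every higher order (Theorem 3).

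## 2 Background

**Basic Notation.** Attributes lie in the Euclidean ball $\mathbb B^p_r\subset\mathbb R^p$, where $p\ge1$ and $r>0$ are fixed. For a compact metric space $K$, let $\mathscr M_{\le1}(K)$ be the space of Borel measures of mass at most one, with the weak\* topology. We write $\exp_0(x)=x$ and $\exp_{t+1}(x)=e^{\exp_t(x)}$.

**Graph- and Graphon-Signals.** A *graphon-signal* $X=(W,f)$ consists of Borel maps $W:[0,1]^2\to[0,1]$, which is symmetric, and $f:[0,1]\to\mathbb B^p_r$. A finite attributed graph, or *graph-signal*, is identified with its step graphon-signal. We may use any standard probability space as the node set, since atoms can be replaced by intervals.

**Message Passing Neural Networks.** A $T$-layer MPNN with hidden dimensions $d_0,\dots,d_T\ge1$ computes features $h^{(t)}(v)\in\mathbb R^{d_t}$ by

$$h^{(0)}=\varphi^{(0)}\circ f,\qquad h^{(t+1)}(v)=\varphi^{(t+1)}\Big(h^{(t)}(v),\int W(v,v')\,h^{(t)}(v')\,dv'\Big).$$

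Its output is $\psi(\int h^{(T)})$. As in RJL, the maps $\varphi^{(t)}$ and $\psi$ are Lipschitz. When we specify such a map on a compact set, we mean any Lipschitz extension. Our lower bounds allow *Borel MPNNs*, in which $\psi$ is arbitrary and the $\varphi^{(t)}$ need only be Borel and bounded on bounded sets. A network *separates* two inputs if its outputs on them differ.

**Iterated Degree Measures.** The spaces of iterated degree measures (IDMs) are $\mathcal H^0=\mathbb B^p_r$ and $\mathcal H^{j+1}=\mathcal H^j\times\mathscr M_{\le1}(\mathcal H^j)$. We write their elements as $\tau=(\tau',\tau'')$. The IDMs of a node are

$$\gamma_0(v)=f(v),\qquad \gamma_{j+1}(v)=\big(\gamma_j(v),\,(\gamma_j)_*(W(v,v')\,dv')\big).$$

The law $\Gamma_L(X)$ of $\gamma_L$ is the *distribution of IDMs* (DIDM) of $X$.

**DIDM Mover's Distance.** For measures with masses $\|\mu\|\le\|\nu\|$, let $\mathbf{OT}_d(\mu,\nu)$ be $\|\nu\|-\|\mu\|$ plus the least cost of transporting $\mu$ onto a measure dominated by $\nu$. Let $d^0_{\rm IDM}$ be the Euclidean distance, and set

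$$d^{j+1}_{\rm IDM}(\tau,\upsilon)=d^j_{\rm IDM}(\tau',\upsilon')+\mathbf{OT}_{d^j_{\rm IDM}}(\tau'',\upsilon''),\qquad \delta^L(X,X')=\mathbf{OT}_{d^L_{\rm IDM}}\big(\Gamma_L(X),\Gamma_L(X')\big).$$

We use three known facts.

- **(F1)** The output of a $T$-layer MPNN is a Lipschitz function of $\Gamma_T$ (RJL, Lemma 1 and Theorem 4).
- **(F2)** The space of graphon-signals is compact under $\delta^L$ (RJL, Appendix E.3).
- **(F3)** For every graphon-signal, some sequence of simple graph-signals converges to it in $\delta^T$ for all $T$ simultaneously. Indeed, sampling gives convergence in cut distance (Levie, 2023; Rauchwerger and Levie, 2025), which implies convergence in each $\delta^T$ (RJL, Appendix E.3).

## 3 Graphon-Signals That Narrow MPNNs Cannot Separate

Our first example hides the orientation of an orthonormal frame.

**Definition 1 (Orientation Pair).** Let $m\ge2$. The node set of $X_m^\pm$ has three parts, each of mass $1/3$ and each with its uniform or Haar measure:

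$$A=\{\pm e_1,\dots,\pm e_m\},\qquad B=\{1,\dots,m\}\times S^{m-1},\qquad C^\pm=\{S\in O(m):\det S=\pm1\}.$$

Up to symmetry, the nonzero weights are

$$W\big(a,(i,x)\big)=\frac{1+\langle a,x\rangle}{2},\qquad W\big((i,x),S\big)=\frac{1+\langle x,Se_i\rangle}{2}.$$

The signal takes $3m+1$ distinct values, the same for both signs: one for each $a\in A$, one for each set $\{i\}\times S^{m-1}$, and one for $C^\pm$. We call these sets the *classes*.

**Theorem 1.** *Let $m\ge2$.*

*(a) No Borel MPNN, of any depth $T$, with $d_0+\dots+d_{T-2}<m$ separates $X_m^+$ and $X_m^-$.*

*(b) A two-layer MPNN with $(d_0,d_1,d_2)=(m,1,1)$ separates them. In particular, $\delta^L(X_m^+,X_m^-)>0$ for all $L\ge2$.*

*There is also a pair with constant signal that satisfies (a) and is separated by a three-layer MPNN.*

The proof is in Appendix C. Each channel sent from $A$ reveals one direction of $\mathbb R^m$. By spherical symmetry, no nonlinear processing in $B$ or $C^\pm$ reveals any further direction. A node $S$ therefore learns only the projection of its frame onto the revealed directions. The law of this projection does not depend on the orientation until all $m$ directions are known.

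The continuum of nodes is essential, since width one suffices for any two finite graphs that WL distinguishes.

## 4 Hidden Dimensions and Their Relation to DIDM Mover's Distance

We now ask which architectures satisfy the conclusion of RJL's separation theorem (their Theorem 5) at a given scale.

**Definition 2.** Hidden dimensions $(d_0,\dots,d_L)$ *resolve scale* $\varepsilon$ if there are $K,\Delta>0$ with the following property. Any two finite graph-signals with $\delta^L>\varepsilon$ have outputs more than $\Delta$ apart under some MPNN that has these dimensions and is $K$-Lipschitz with respect to $\delta^L$.

The network may depend on the pair, and $K$ and $\Delta$ may depend on $\varepsilon$ in any way.

**Theorem 2.** *Fix $L\ge2$. There are $c,C,\varepsilon_0>0$, depending only on $L,p,r$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

*(a) There are graphon-signals $Y^+,Y^-$ with $\delta^L(Y^+,Y^-)\ge2\varepsilon$ that are not separated by any $L$-layer Borel MPNN satisfying*

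$$d_t\le\exp_t(c\,\varepsilon^{-p})\quad\text{for at least one }t\in\{0,\dots,L-2\}.$$

*Such hidden dimensions do not resolve scale $\varepsilon$.*

*(b) Hidden dimensions satisfying*

$$d_t\ge\exp_t(C\varepsilon^{-p})\quad\text{for all }t\in\{0,\dots,L-2\}$$

*resolve scale $\varepsilon$, even if $d_{L-1}=d_L=1$.*

Thus the optimal widths for two rounds are $(\Theta(\varepsilon^{-p}),1,1)$. For three rounds they are $(\Theta(\varepsilon^{-p}),e^{\Theta(\varepsilon^{-p})},1,1)$. A single narrow layer among $0,\dots,L-2$ cannot be compensated by widening the others.

Part (a) is proved in Appendix D. We arrange the nodes in a chain of blocks. Each node has a hidden codeword, and its edge weights to the previous block are a noisy copy of that codeword. The noise is weak enough for the DIDM mover's distance to see the codeword. It is also chosen so that its Laplace transform is a polynomial times a factor that does not depend on the codeword. This confines everything that narrow networks can compute to a proper linear subspace, and we choose the two inputs to differ orthogonally to that subspace. Part (b) is proved in Appendix E.

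## 5 Theoretical Applications

**The Random MPNN Distance Conjecture.** RJL state the conjecture informally in their appendix on additional experiments. We formalize it as follows. A random MPNN *detects $\delta^L$-convergence with confidence $q$* if, for every sequence of graph-signals,

- the outputs converge almost surely when the sequence converges in $\delta^L$ to a graphon-signal, and
- the outputs fail to converge with probability at least $q$ when it does not.

The conjecture asks for $q$ close to one. We allow the depth and the widths to be random and unbounded.

**Theorem 3.**

*(a) A random one-layer MPNN with $d_0=d_1=1$ detects $\delta^1$-convergence with confidence one.*

*(b) Let $L\ge2$. For every random MPNN and every $\eta>0$, there is a sequence of simple graph-signals that does not converge in $\delta^L$, but whose outputs converge with probability at least $1-\eta$. If the depth and widths are bounded, the outputs converge surely. For $L\ge3$, the graphs can be taken without attributes.*

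So for $L\ge2$, no distribution achieves any confidence $q>0$. What survives is detection with a positive probability that depends on the sequence. This follows from RJL's universal approximation theorem by charging every member of a countable dense family of MPNNs. By Theorem 3(b), even this fails for any fixed architecture.

**Universal Approximation by Ensembles.** Because the same pair defeats all narrow networks, running many of them does not help.

**Corollary 1.** *In the setting of Theorem 2, there is a function $F$ on graphon-signals, 1-Lipschitz with respect to $\delta^L$, with the following property. Take any collection of $L$-layer Borel MPNNs, each satisfying the width condition of Theorem 2(a). Every function of their outputs differs from $F$ by at least $\varepsilon$ on some graphon-signal.*

Both results are proved in Appendix F.

## 6 Discussion

The unbounded width in the theory of RJL is necessary, and one-channel separation of finite graphs cannot be made uniform in the graph size. Our statements concern worst-case inputs. They do not contradict the good empirical behavior of random networks on benchmark data.

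Two questions remain open. First, Theorem 2 concerns networks with exactly $L$ layers. Theorem 1 shows that no fixed larger architecture suffices at all scales, but we do not know whether additional layers can replace the tower by a slower function of $\varepsilon$. Second, Theorem 1 uses the fact that nodes aggregate their neighbors' states. It does not cover attention, where the message also depends on the receiver.

## Appendix A: Additional Related Work

Known width lower bounds are of three kinds.

- Topological bounds for multiset functions (Corso et al., 2020; Wagstaff et al., 2022; Amir et al., 2023) show that each narrow continuous network has a collision. The colliding pair depends on the network.
- Communication bounds (Loukas, 2020; Aamand et al., 2022) limit the number of bits in a message.
- Other bounds restrict the activations, for example to piecewise polynomials (Khalife and Basu, 2023).

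Nerem et al. (2026) prove size-uniform limitations for random node features, whereas we randomize the network. Amran et al. (2026) extend the theory of RJL to sparse graphs.

Several of our ingredients have precedents. The orientation pair is a continuous relative of the parity construction of Cai et al. (1992). Linearity of conditional means under spherical symmetry is classical (Eaton, 1986). Polynomial factors in Fourier transforms were used by Cuesta-Albertos et al. (2007) to construct distinct measures with many equal projections, and Lemma 5 rests on a related mechanism. Lemma 2 is a covering argument in the style of Kolmogorov and Tikhomirov (1959). Lemma 8 strengthens the classical fact that a random measure is determined in law by its integrals against single test functions (Kallenberg, 2017). Projections of random measures also underlie the sliced distances of Piening and Beinert (2025) and Akbari et al. (2026).

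## Appendix B: Basic Metric Properties

It is convenient to replace optimal transport by a norm. For a signed measure on a compact metric space, let

$$\|\mu\|_*=\sup\Big\{\int g\,d\mu:\ |g|\le1,\ \mathrm{Lip}(g)\le1\Big\}.$$

This norm metrizes the weak\* topology of $\mathscr M_{\le1}$. Define $\bar d^j$ and $\bar\delta^L$ like $d^j_{\rm IDM}$ and $\delta^L$, with $\|\mu-\nu\|_*$ in place of $\mathbf{OT}(\mu,\nu)$. From now on, $\mathcal H^j$ carries the metric $\bar d^j$, under which it is compact.

**Lemma 1.** *There is $C_0=C_0(L,r)$ such that $\bar\delta^L\le\delta^L\le C_0\bar\delta^L$.*

*Proof.* Suppose that $\bar d\le d\le C\bar d$ on a compact space of $\bar d$-diameter at most $D$, where $D\ge1$. Let $\|\mu\|\le\|\nu\|$. Integrating a test function against a transport plan gives $\|\mu-\nu\|_*\le\mathbf{OT}_d(\mu,\nu)$.

Conversely, let $\nu_0$ be the multiple of $\nu$ with mass $\|\mu\|$. Since $\|\nu\|-\|\mu\|\le\|\mu-\nu\|_*$, we have $\|\mu-\nu_0\|_*\le2\|\mu-\nu\|_*$. By Kantorovich–Rubinstein duality, $\mu$ can be transported onto $\nu_0$ at $\bar d$-cost at most $D\|\mu-\nu_0\|_*$. Hence $\mathbf{OT}_d(\mu,\nu)\le(2CD+1)\|\mu-\nu\|_*$. The lemma follows by induction on the order. ∎

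**Lemma 2.** *For each $j$ there is $C$ such that, for all small $s>0$, the space $\mathcal H^j$ has an $s$-net of size at most $\exp_j(Cs^{-p})$.*

*Proof.* Constant factors in the radius only change $C$. The case $j=0$ is a volume bound.

Let $j=1$. Traverse a grid in a cube along a path and project it onto the ball. This gives an $s$-net $c_1,\dots,c_N$ with $\|c_{i+1}-c_i\|\le s$ and $N=O(s^{-p})$. Repeating points, we may assume $N\ge1/s$. Given a measure, move its mass to the nearest net points. Then round the partial sums of the $N$ masses down to multiples of $1/N$. The first step costs at most $s$ in $\|\cdot\|_*$. By summation by parts, the second costs at most $(Ns+1)/N\le2s$. There are at most $\binom{2N}{N}\le4^N$ outcomes. So $\mathcal H^1$ has a $4s$-net of size at most $N4^N$.

Let $j\ge2$, and take an $s$-net of $\mathcal H^{j-1}$ of size $N\le E=\exp_{j-1}(Cs^{-p})$. For small $s$ we have $E\ge1/s$. Rounding masses down to multiples of $s/N$ gives a $2s$-net of $\mathscr M_{\le1}(\mathcal H^{j-1})$ of size at most $(1+E^2)^E$. So $\mathcal H^j$ has a $3s$-net of size at most $E(1+E^2)^E\le e^{E^2}\le\exp_j(2Cs^{-p})$. ∎

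## Appendix C: Separation of the Orientation Pair

Let $x$ be uniform on $S^{m-1}$, and let $\mathbb E_\pm$ denote expectation over $S\in C^\pm$.

**Lemma 3.** *Let $P$ be the orthogonal projection onto a subspace $V\subseteq\mathbb R^m$.*

1. *$\mathbb E[x\mid Px]=Px$.*
2. *If $\dim V\le m-1$, then $PS$ has the same law on $C^+$ and on $C^-$.*
3. *If $\dim V\le m-2$, then $\mathbb E_\pm[S\mid PS]=PS$.*

*Proof.* For (1), the map $2P-I$ preserves both $Px$ and the uniform measure. For (2), multiply $S$ on the left by a hyperplane reflection that fixes $V$. For (3), left multiplication by rotations of $V^\perp$ preserves both $PS$ and the measure on $C^\pm$. These rotations average to $P$ when $\dim V^\perp\ge2$. ∎

**Proof of Theorem 1(a).** Fix the network. Let $\alpha_t:A\to\mathbb R^{d_t}$ be its layer-$t$ features on $A$ in $X_m^+$, and put

$$V_t=\operatorname{span}\Big\{\sum_{a\in A}\alpha_{s,k}(a)\,a:\ s\le t,\ 1\le k\le d_s\Big\},$$

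with $V_t=\{0\}$ for $t<0$. Let $P_t$ be the projection onto $V_t$. We have $\dim V_t\le d_0+\dots+d_t$. Since all hidden dimensions are positive and $m\ge2$,

$$\dim V_{T-2}\le m-1,\qquad \dim V_{T-3}\le m-2.\tag{1}$$

We claim that for $0\le t\le T$ there are Borel functions $\beta_t,\zeta_t$ such that, in both graphon-signals,

$$h^{(t)}(a)=\alpha_t(a),\qquad h^{(t)}(i,x)=\beta_t(i,P_{t-1}x),\qquad h^{(t)}(S)=\zeta_t(P_{t-2}S).$$

This is clear for $t=0$. Assume it for some $t<T$, and consider the four kinds of messages.

- *From $B$ to $a$.* The weights and features are the same for both signs, so the message is too.
- *From $A$ to $(i,x)$.* Coordinate $k$ is a constant plus a multiple of $\langle\sum_a\alpha_{t,k}(a)a,\,x\rangle$. This is a function of $P_tx$.
- *From $C^\pm$ to $(i,x)$.* The message is $\frac16\mathbb E_\pm[(1+\langle x,Se_i\rangle)\zeta_t(P_{t-2}S)]$. By (1) and Lemma 3(3), we may replace $Se_i$ by $P_{t-2}Se_i$. The result is a function of $(i,P_{t-2}x)$. By Lemma 3(2), it does not depend on the sign.
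- *From $B$ to $S$.* The message is $\frac1{6m}\sum_i\mathbb E[(1+\langle x,Se_i\rangle)\beta_t(i,P_{t-1}x)]$. By Lemma 3(1), we may replace $x$ by $P_{t-1}x$. The result is a function of $P_{t-1}S$, the same for both signs.

The spaces $V_t$ are nested, so applying $\varphi^{(t+1)}$ proves the claim for $t+1$. Finally, by (1) and Lemma 3(2), $\zeta_T(P_{T-2}S)$ has the same law for both signs. Hence $\int h^{(T)}$ is the same for both inputs. ∎

**Proof of Theorem 1(b).** Let $h^{(0)}$ equal $a$ at $a\in A$, equal $(i+1)e_1$ at $(i,x)$, and vanish on $C^\pm$. The node $(i,x)$ then aggregates

$$\frac1{12m}\sum_{a\in A}(1+\langle a,x\rangle)\,a=\frac{x}{6m}.$$

Its own feature identifies $i$. So a Lipschitz update can produce $h^{(1)}(i,x)=x_i$, with $h^{(1)}=0$ outside $B$. The node $S$ next aggregates

$$\frac1{6m}\sum_i\mathbb E\big[(1+\langle x,Se_i\rangle)x_i\big]=\frac{\operatorname{tr}S}{6m^2}.$$

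Take $\varphi^{(2)}(u,v)=(6m^2v)^m$ and $\psi=\mathrm{id}$. The contributions of $A$ and $B$ are the same for both signs. The outputs therefore differ by

$$\tfrac13(\mathbb E_+-\mathbb E_-)(\operatorname{tr}S)^m=\tfrac23\int_{O(m)}\det(S)\,(\operatorname{tr}S)^m\,dS.$$

By orthogonality of characters, the last integral is the multiplicity of the determinant representation in $(\mathbb R^m)^{\otimes m}$. It is positive, because $\Lambda^m\mathbb R^m$ is a subrepresentation. So $\Gamma_2(X_m^+)\ne\Gamma_2(X_m^-)$ by (F1). Since $\Gamma_2$ is a marginal of $\Gamma_L$, the same holds for all $L\ge2$. ∎

**Constant signal.** In $X_m^\pm$, the degree is $1/6$ on $A\cup C^\pm$ and $1/3$ on $B$. Halve all masses, add a class $D$ of mass $1/2$, and join $D$ to each old class $c$ with weight $\theta_c\in(0,1)$. The degrees of the classes are distinct affine functions of $(\theta_c)_c$. Choose the weights so that these degrees are distinct, and erase the attributes.

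One round now recovers the classes. The network above, rescaled and with zero features on $D$, then separates the pair in three rounds. The induction for (a) still applies. Features are constant on $D$, messages from $D$ depend only on the class, and messages to $D$ are the same for both signs by Lemma 3(2). ∎

## Appendix D: Lower Bounds on the Hidden Dimensions

Throughout, $s>0$ is sufficiently small in terms of $L,p,r$.

### D.1 The Construction

Put $\kappa=10^{-4}$, $n_0=\lfloor(r/s)^p/2\rfloor$ and $n_j=\lfloor e^{\kappa n_{j-1}}\rfloor$. Let $Z_0$ be a set of size $n_0$. By a volume bound, there are points $a_{z,\sigma}\in\mathbb B^p_r$, indexed by $z\in Z_0$ and $\sigma=\pm1$, at mutual distance at least $s$.

For $1\le j\le L$, choose a code $Z_j\subset\{\pm1\}^{Z_{j-1}}$ of size $n_j$ with

$$|\langle y,z\rangle|\le n_{j-1}/10\qquad\text{for distinct }y,z\in Z_j.$$

A random choice works, since each pair fails with probability at most $2e^{-n_{j-1}/200}$.

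Given a probability vector $\rho$ on $Z_L$, we define a graphon-signal $Y_\rho$. Its nodes form blocks $\Omega_0,\dots,\Omega_L$, each of mass $1/(L+1)$. A random node $(z,\sigma,x)$ of $\Omega_j$ is generated as follows.

- The *label* $z\in Z_j$ is uniform if $j<L$, and has law $\rho$ if $j=L$.
- The sign $\sigma\in\{\pm1\}$ is uniform and independent of $(z,x)$.
- For $j\ge1$, the vector $x\in[-1,1]^{Z_{j-1}}$ has density $\prod_a\frac12(1+z_a\sin\pi x_a)$ given $z$. For $j=0$ it is omitted.

Only consecutive blocks are joined, with weights

$$W\big((z,\sigma,x),(z',\sigma',x')\big)=\tfrac12(1+\sigma\sigma'x_{z'})\qquad\text{on }\Omega_j\times\Omega_{j-1}.$$

The attribute is $a_{z,\sigma}$ on $\Omega_0$, and $0$ elsewhere. We write $\mathbb E_z$ for expectation over a block conditional on the label $z$.

Averaging over signs shows that each node has total weight $1/(2(L+1))$ to each adjacent block. Let $1\le j\le L$, and let $h$ be a bounded Borel function on the nodes that is constant on $\Omega_{j+1}$ if $j<L$. For $v=(z,\sigma,x)\in\Omega_j$, we then have

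$$\int W(v,v')h(v')\,dv'=c_j(h)+\frac{\sigma}{2(L+1)n_{j-1}}\sum_{a\in Z_{j-1}}x_a\,\mathbb E_a[\sigma'h],\tag{2}$$

where $c_j(h)$ depends on neither $v$ nor $\rho$.

**Lemma 4.** *For $t\le L$, the map $\gamma_t$ and the features $h^{(t)}$ of any Borel MPNN do not depend on $\rho$. They are constant on each $\Omega_j$ with $j>t$.*

*Proof.* This holds for $t=0$. Assume it for some $t<L$. Only the law of $\Omega_L$ depends on $\rho$. The values there are constant, and every node of $\Omega_{L-1}$ has total weight $1/(2(L+1))$ to that block. So the values at step $t+1$ do not depend on $\rho$. If $j>t+1$, the values at step $t$ are constant on $\Omega_j$ and on each adjacent block. So the new values are constant on $\Omega_j$. ∎

### D.2 Narrow MPNNs Are Confined to a Subspace

Direct integration gives, for $z=\pm1$,

$$\int_{-1}^1e^{\xi x}\,\frac{1+z\sin\pi x}{2}\,dx=\frac{\sinh\xi}{\xi(\pi^2+\xi^2)}\,\big(\pi^2+\pi z\xi+\xi^2\big).\tag{3}$$

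In particular, the mean of this density is $z/\pi$. For $z\in Z_j$, put $q_z(\xi)=\prod_{a\in Z_{j-1}}(\pi^2+\pi z_a\xi_a+\xi_a^2)$.

For $M\in\mathbb R^{k\times Z_{j-1}}$, let $Q_j(M)$ be the matrix whose column $z\in Z_j$ lists the coefficients of the polynomial $\lambda\mapsto q_z(M^\top\lambda)$ on $\mathbb R^k$. It has $\binom{2n_{j-1}+k}{k}$ rows. Its entries are polynomials of degree at most $2n_{j-1}$ in the entries of $M$.

**Lemma 5.** *For every Borel $g:\mathbb R^k\to\mathbb R$ that is bounded on bounded sets, the vector $(\mathbb E_z\,g(Mx))_{z\in Z_j}$ lies in the row space of $Q_j(M)$.*

*Proof.* Let $Q_j(M)u=0$, and let $\nu_z$ be the law of $Mx$ given $z$. By (3), the Laplace transform of $\sum_zu_z\nu_z$ at $\lambda$ is a multiple of $\sum_zu_zq_z(M^\top\lambda)=0$. A compactly supported signed measure with vanishing Laplace transform is zero. So the stated vector is orthogonal to the kernel of $Q_j(M)$. ∎

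Fix $\beta\in(0,1)$ with $\beta\log(3e/\beta)\le\kappa/4$.

**Lemma 6.** *There are probability vectors $\rho^+,\rho^-$ on $Z_L$ with disjoint supports such that no $L$-layer Borel MPNN with $d_t\le\beta n_t$ for some $t\le L-2$ separates $Y_{\rho^+}$ and $Y_{\rho^-}$.*

*Proof.* Fix $t\le L-2$ and put $k_t=\lfloor\beta n_t\rfloor$. For $F\in\mathbb R^{k_t\times Z_t}$, define

$$M_t(F)=F,\qquad M_j(F)=Q_j(M_{j-1}(F))\quad(t<j\le L).$$

Let $k_j$ be the number of rows of $M_j(F)$. Let $U_t\subseteq\mathbb R^{Z_L}$ be the span of the rows of $M_L(F)$ over all $F$.

*Step 1: if $d_t\le k_t$, then each coordinate of $z\mapsto\mathbb E_zh^{(L)}$ lies in $U_t$.* Let $F$ have columns $\mathbb E_z[\sigma h^{(t)}]$ for $z\in Z_t$, padded with zeros, and write $M_j=M_j(F)$. We show by induction on $j\ge t$ that each coordinate of $(\mathbb E_z[\sigma h^{(j)}])_{z\in Z_j}$ lies in the row space of $M_j$. The case $j=t$ holds by definition.

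Let $j>t$. By Lemma 4, $h^{(j-1)}$ is constant on $\Omega_j$, and also on $\Omega_{j+1}$ if $j<L$. By (2) and the induction hypothesis, the message aggregated at $(z,\sigma,x)\in\Omega_j$ is an affine function of $\sigma M_{j-1}x$. Hence

$$h^{(j)}(z,\sigma,x)=g(\sigma M_{j-1}x)$$

for a Borel map $g$ that is bounded on bounded sets. Lemma 5, applied to the odd part of $g$, completes the induction. Applied to the even part with $j=L$, it proves Step 1.

*Step 2: $U_t$ is small.* For $1\le k\le\beta n$, we have

$$\binom{2n+k}{k}\le(3en/k)^k\le(3e/\beta)^{\beta n}\le e^{\kappa n/4}.$$

By induction, $k_j\le e^{\kappa n_{j-1}/4}\le\beta n_j$ for all $j>t$.

The entries of $M_L(F)$ are polynomials of degree at most $D=(2n_{L-1})^L$ in $k_tn_t\le n_{L-2}^2$ variables. Expanding the rows in monomials gives

$$\dim U_t\le k_L\,(D+1)^{n_{L-2}^2}\le e^{\kappa n_{L-1}/4}\,e^{O(\log^3n_{L-1})}\le e^{\kappa n_{L-1}/2}.$$

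Here we used $n_{L-2}=O(\log n_{L-1})$.

*Step 3: the choice of $\rho^\pm$.* By Step 2, $1+\sum_{t\le L-2}\dim U_t<n_L$. So some nonzero $u\in\mathbb R^{Z_L}$ is orthogonal to the all-ones vector and to every $U_t$. After scaling, its positive and negative parts are probability vectors $\rho^+$ and $\rho^-$. By Lemma 4 and Step 1, the two values of $\int h^{(L)}$ differ by

$$\frac1{L+1}\sum_{z\in Z_L}u_z\,\mathbb E_zh^{(L)}=0.\qquad∎$$

### D.3 The Labels Can Be Read from the IDMs

**Lemma 7.** *For $0\le j\le L$ there are functions $\chi^j_z:\mathcal H^j\to[-1,1]$, indexed by $z\in Z_j$ and independent of $\rho$, such that:*

1. *at each point of $\mathcal H^j$, at most one of them is nonzero;*
2. *each is $K_j$-Lipschitz, where $K_j=(160(L+1))^j\cdot4/s$;*
3. *a random node $v=(z,\sigma,x)\in\Omega_j$ with label $z$ satisfies $\chi^j_z(\gamma_j(v))=\sigma$ with probability at least $0.99$.*

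*Proof.* For $j=0$, take $\chi^0_z(\tau)=\sum_\sigma\sigma\,(1-2\|\tau-a_{z,\sigma}\|/s)_+$.

Let $j\ge1$ and $n=n_{j-1}$. For $y\in Z_j$, put $g_y=\sum_ay_a\chi^{j-1}_a$. By property 1, $|g_y|\le1$ and $g_y$ is $2K_{j-1}$-Lipschitz. By Lemma 4, formula (2) applies to $g_y\circ\gamma_{j-1}$. Define

$$\ell_y(\tau)=2(L+1)\Big(\int g_y\,d\tau''-c_j(g_y\circ\gamma_{j-1})\Big).$$

This function is $4(L+1)K_{j-1}$-Lipschitz on $\mathcal H^j$. By properties 1 and 3, $\mathbb E_a[\sigma'\,g_y\circ\gamma_{j-1}]$ is within $0.02$ of $y_a$. So (2) gives

$$\big|\ell_y(\gamma_j(v))-\sigma\langle x,y\rangle/n\big|\le0.02.$$

Given $z$, the coordinates of $x$ are independent with means $z_a/\pi$. We apply Hoeffding's inequality and a union bound over $y\in Z_j$. Outside an event of probability at most $2n_je^{-n/5000}\le0.01$, every $\langle x,y\rangle/n$ is within $0.02$ of $\langle z,y\rangle/(\pi n)$. In that case,

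$$\sigma\,\ell_z(\gamma_j(v))>0.27,\qquad |\ell_y(\gamma_j(v))|<0.08\quad(y\ne z).$$

Let $b_y=\max_{y'\ne y}|\ell_{y'}|$ and $\theta(u)=\min(1,10u_+)$, and set

$$\chi^j_y=\theta(\ell_y-b_y)-\theta(-\ell_y-b_y).$$

This is nonzero only where $|\ell_y|>b_y$, which gives property 1. Its Lipschitz constant is at most $40\cdot4(L+1)K_{j-1}=K_j$. The two inequalities above give property 3. ∎

### D.4 Proof of Theorem 2(a)

Let $Y^\pm=Y_{\rho^\pm}$, and put $G=\sum_{z\in\operatorname{supp}\rho^+}|\chi^L_z|$. This function takes values in $[0,1]$ and is $2K_L$-Lipschitz. The mean of $G\circ\gamma_L$ on $\Omega_L$ is at least $0.99$ in $Y^+$ and at most $0.01$ in $Y^-$. By Lemma 4, the other blocks contribute equally to both. Hence

$$\bar\delta^L(Y^+,Y^-)\ge\frac{0.98}{2(L+1)K_L}=c_1s$$

for a constant $c_1=c_1(L)>0$. Choose $s=2\varepsilon/c_1$. Then $\delta^L(Y^+,Y^-)\ge\bar\delta^L(Y^+,Y^-)\ge2\varepsilon$, and $n_0=\Theta(\varepsilon^{-p})$.

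For every $a>0$ and every $t$, there is $c'>0$ with $an_t\ge\exp_t(c'n_0)$ for all large $n_0$. This follows by induction on $t$, using $an_{t+1}\ge e^{\kappa n_t/2}$. So for a suitable $c$ we have $\beta n_t\ge\exp_t(c\varepsilon^{-p})$ for all $t\le L-2$. Lemma 6 now gives the first assertion.

For the second, use (F3) to choose graph-signals $G_i^\pm\to Y^\pm$. For large $i$, we have $\delta^L(G_i^+,G_i^-)\ge\bar\delta^L(G_i^+,G_i^-)>\varepsilon$. A $K$-Lipschitz network satisfying the width condition agrees on $Y^+$ and $Y^-$. Its outputs on $G_i^+$ and $G_i^-$ therefore differ by at most

$$K\big(\delta^L(G_i^+,Y^+)+\delta^L(G_i^-,Y^-)\big).$$

This bound does not depend on the network and tends to zero, so no $\Delta>0$ satisfies Definition 2. ∎

## Appendix E: Upper Bounds on the Hidden Dimensions

The next lemma explains why the last two layers need only one channel.

**Lemma 8.** *Let $K\subset\mathbb R^k$ be compact, and let $P,Q$ be Borel probability measures on $K\times\mathscr M_{\le1}(K)$. Suppose that*

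$$\int g(u)^a\Big(\int g\,d\mu\Big)^b\,d(P-Q)(u,\mu)=0$$

*for all polynomials $g$ and all integers $a,b\ge0$. Then $P=Q$.*

*Proof.* Fix $b$ and take $a=b+1$. Consider the signed measure $\Lambda_b=\int\delta_u\otimes\mu^{\otimes b}\,d(P-Q)$ on $K\times K^b$. By polarization, the functions $g^{\otimes(a+b)}$ span the symmetric polynomials on $K^{a+b}$. Hence $\Lambda_b$ annihilates every function

$$(u,v_1,\dots,v_b)\mapsto H(\underbrace{u,\dots,u}_{a},v_1,\dots,v_b)$$

with $H$ continuous and symmetric.

The multiset of arguments of $H$ determines $u$, its majority element, and then the multiset of the $v_i$. So these functions form a unital algebra that separates the points of $K\times(K^b/S_b)$. By Stone–Weierstrass, $\Lambda_b$ annihilates every continuous function that is symmetric in the $v_i$. Since $\Lambda_b$ is itself symmetric in the $v_i$, it vanishes.

Thus $P$ and $Q$ agree on all functions $g_0(u)\prod_{i=1}^b\int g_i\,d\mu$ with continuous $g_i$. These span a unital algebra that separates the points of $K\times\mathscr M_{\le1}(K)$, so $P=Q$. ∎

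Fix $s$-nets $\{c^j_i\}_{i\le N_j}$ of $\mathcal H^j$ as in Lemma 2. Put $B_0=2$ and $B_{j+1}=4B_j+2$.

**Lemma 9.** *There is an MPNN with hidden dimensions $N_0,\dots,N_L$ whose layer-$j$ features are $\omega^j\circ\gamma_j$. Here $\omega^j$ maps $\mathcal H^j$ continuously into the probability simplex, and $\omega^j_i(\tau)>0$ implies $\bar d^j(\tau,c^j_i)\le B_js$.*

*Proof.* Let $\Pi(w)=w/\max(s,\|w\|_1)$, which is a Lipschitz map. Take $\omega^0=\Pi(w)$ with $w_i(\tau)=(2s-\|\tau-c^0_i\|)_+$.

Assume that $\omega^j$ has been constructed. Its support property gives, for every $\mu\in\mathscr M_{\le1}(\mathcal H^j)$,

$$\Big\|\mu-\sum_i\Big(\int\omega^j_i\,d\mu\Big)\delta_{c^j_i}\Big\|_*\le B_js.\tag{4}$$

For a net point $c=(c',c'')$ of $\mathcal H^{j+1}$, define the Lipschitz function

$$e_c(u,v)=\sum_iu_i\,\bar d^j(c^j_i,c')+\Big\|\sum_iv_i\delta_{c^j_i}-c''\Big\|_*.$$

At a node with IDM $\tau\in\mathcal H^{j+1}$, the update function receives $u=\omega^j(\tau')$ and $v=\int\omega^j\,d\tau''$. At this input, $e_c$ is within $2B_js$ of $\bar d^{j+1}(\tau,c)$.

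Let the update function be $\Pi(w)$ with $w_c=((2B_j+2)s-e_c)_+$. The net point nearest to $\tau$ has $w_c\ge s$, so the result is a probability vector. Moreover, $w_c>0$ implies $\bar d^{j+1}(\tau,c)\le(4B_j+2)s$. ∎

**Proof of Theorem 2(b).** Set $s=\varepsilon/(3C_0B_L)$, with $C_0$ from Lemma 1. Consider the following networks.

- Layers $0,\dots,L-2$ are those of Lemma 9.
- Layer $L-1$ computes the scalar $g\circ\omega^{L-1}$ for a polynomial $g$.
- Layer $L$ applies $(u,v)\mapsto u^av^b$, and the readout is the identity.

Their hidden dimensions are $(N_0,\dots,N_{L-2},1,1)$, where $N_t\le\exp_t(C\varepsilon^{-p})$ by Lemma 2. Larger dimensions are obtained by padding with zeros.

Suppose that all these networks agree on two probability measures $\Gamma,\Gamma'$ on $\mathcal H^L$. By Lemma 8, the pair $\big(\omega^{L-1}(\tau'),\,(\omega^{L-1})_*\tau''\big)$ has the same law under both. Since $\omega^L(\tau)$ is a function of this pair, $\int\omega^L\,d\Gamma=\int\omega^L\,d\Gamma'$. The bound (4), which also holds for $j=L$, gives $\|\Gamma-\Gamma'\|_*\le2B_Ls$.

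Hence every pair in the compact set $\{(\Gamma,\Gamma'):\|\Gamma-\Gamma'\|_*\ge3B_Ls\}$ is separated by one of the networks. By continuity and compactness, finitely many of them separate all these pairs with a common margin $\Delta>0$. By (F1), they have a common Lipschitz constant $K$. By Lemma 1, the DIDMs of any two inputs with $\delta^L>\varepsilon$ belong to this set. ∎

## Appendix F: Random MPNNs and Ensembles

**Proof of Theorem 3(a).** Enumerate the monomials on $\mathbb B^p_r$ as $m_1,m_2,\dots$. Choose $c_k>0$ with $\sum_kc_k(\|m_k\|_\infty+\mathrm{Lip}(m_k))\le1$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$. Define

$$\varphi^{(0)}=g_\xi=\sum_{k\ge1}\xi_kc_km_k,\qquad \varphi^{(1)}(u,v)=\exp\big(\min(2,\xi_0u+v)\big),\qquad\psi=\mathrm{id}.$$

By (F1), the outputs converge along every $\delta^1$-convergent sequence.

Let $P\ne Q$ be probability measures on $\mathcal H^1$. The outputs on them differ by

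$$\Phi(\xi)=\int\exp\Big(\xi_0g_\xi(u)+\int g_\xi\,d\mu\Big)\,d(P-Q)(u,\mu).$$

This function is continuous on $[-1,1]^{\mathbb N}$ and analytic in any finite set of coordinates.

It does not vanish identically. Indeed, for every polynomial $g$ and all small $\theta$, the function $\theta g$ has the form $g_\xi$. If $\Phi\equiv0$, comparing coefficients of $\xi_0^a\theta^{a+b}$ gives the hypothesis of Lemma 8, and so $P=Q$.

For fixed $\xi_{n+1},\xi_{n+2},\dots$, the function $\Phi$ vanishes either for all $(\xi_0,\dots,\xi_n)$ or only on a null set. So the event $\{\Phi=0\}$ is independent of $(\xi_0,\dots,\xi_n)$ for every $n$, and has probability zero or one. Probability one would force $\Phi\equiv0$, by continuity and full support. Hence $\Phi\ne0$ almost surely.

By (F2), the DIDMs of a non-convergent sequence have two distinct accumulation points $P$ and $Q$. The outputs therefore almost surely have two distinct accumulation points. ∎

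**Proof of Theorem 3(b).** Choose $m\ge2$ such that $d_0+\dots+d_{T-2}<m$ with probability at least $1-\eta$. If the depth and widths are bounded, choose $m$ so that this always holds. By (F3), take simple graph-signals $G_i^\pm$ that converge to $X_m^\pm$ at every order. Consider the sequence

$$G_1^+,\ G_1^-,\ G_2^+,\ G_2^-,\ \dots$$

By Theorem 1(b), its order-$L$ DIDMs have two distinct accumulation points, so it does not converge in $\delta^L$. On the chosen event, (F1) and Theorem 1(a) show that the outputs along both subsequences converge to the same value. For $L\ge3$, the same argument applies to the pair with constant signal. ∎

**Proof of Corollary 1.** Take $F=\bar\delta^L(\cdot,Y^+)$, which is 1-Lipschitz with respect to $\delta^L$ by Lemma 1. By Appendix D.4, $F(Y^-)-F(Y^+)\ge2\varepsilon$. Any function of the networks' outputs takes the same value on $Y^+$ and $Y^-$, so it errs by at least $\varepsilon$ on one of them. ∎
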